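# Exact capped-ℓ₁ relaxation of gradient sparse optimization at every resolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\ell_0$ norm of the discrete gradient, or Potts penalty, is a central example of composite sparsity. The usual conditions for its capped-$\ell_1$ relaxation to be exact force the cap parameter $\nu$ to zero as the grid is refined. In this paper, we prove that in dimensions $d=2,3$ the parameter need not depend on the resolution. If the loss is $L$-Lipschitz in $L^1$ and the penalty weight is $\lambda\le L$, the two problems have the same global minimizers and optimal value whenever $\nu\le c(\lambda/L)^d$. This holds on planar grids with at least eight neighbors and on spatial grids with a sufficiently wide stencil. It also holds in the continuum, so truncated total variation is an exact relaxation of the piecewise constant Mumford–Shah functional. There the order $(\lambda/L)^d$ is optimal. Finally, we show that the conclusion fails on the four-neighbor grid, and that in the continuum it fails for every $\nu>0$ when $d\ge7$.

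**Keywords:** composite sparsity; exact continuous relaxation; Potts model; truncated total variation; minimal partitions

**Mathematics Subject Classification:** 90C26, 49Q20, 49J45, 94A08

## 1. Introduction

Composite sparse optimization seeks a vector whose image under a matrix $W$ has few nonzero entries. Its penalized form is

$$\min_u\ f(u)+\lambda\|Wu\|_0. \tag{1.1}$$

When $W$ is a discrete gradient, (1.1) is the Potts model of image segmentation and reconstruction [2], and its continuum counterpart is the piecewise constant Mumford–Shah problem [3]. The discontinuous penalty is often replaced, entry by entry, with the capped-$\ell_1$ function

$$\phi(t)=\min\{1,|t|/\nu\},\qquad \nu>0.$$

One then wants to know how large $\nu$ can be without changing the solutions.

For $W=I$, H. A. Le Thi et al. [4] and W. Bian and X. Chen [5] proved that the solutions are unchanged for small $\nu$. E. Soubies et al. [6] studied general exact penalties for least squares. W. Yang et al. [1] took up a general $W$ of full column rank and stated exactness for $\nu<\lambda\sigma_{\min}(W)/L_f$, where $L_f$ is the Euclidean Lipschitz constant of $f$. This condition is not sufficient for redundant $W$. Take $\lambda=1$, $f(u)=3\|u-(0,1)\|_2$, and the rows $(1,0),(1,\varepsilon),(0,1)$ with $0<\varepsilon<\nu<1/3$. Then $\sigma_{\min}(W)\ge1$ and (1.1) has value $2$, while the relaxed value is at most $1+\varepsilon/\nu$.

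For a discrete gradient, a correct condition is easy to obtain (see the start of the proof of Lemma 3.5). On a grid of side $N$, however, it requires $\nu=O(N^{1-d})$, so the relaxed penalty becomes discontinuous again under refinement. This raises the question of whether exactness is a property of the model or only an effect of the finite grid.

Several related results are known. M. Nikolova [7] bounded the nonzero differences of minimizers from below on a fixed grid, and C. Wu et al. [8] studied contrast preservation by truncated penalties. In the continuum, U. Massari and I. Tamanini [9] proved local finiteness of optimal partitions. Y. Giga et al. [10] proved that total variation with a strictly subadditive jump cost has piecewise constant minimizers for continuous data in one dimension, and asked about several dimensions. The limiting passage from such energies to the Potts model was studied in [11]. To our knowledge, for $d\ge2$ no exactness theorem was known in the continuum or uniformly in $N$.

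We now fix the setting. Let $d\ge2$, $\mathbb T=\mathbb R^d/\mathbb Z^d$, $h=1/N$ and $X=(h\mathbb Z/\mathbb Z)^d$. For $1\le R<N/2$, put $S=\{z\in\mathbb Z^d:0<|z|\le R\}$. An *edge* is an unordered pair $e=\{x,x+hz\}$ with $z\in S$, and $W_eu$ is the difference of $u$ along $e$. In the plane, $R=1$ and $R=\sqrt2$ give the four-neighbor and eight-neighbor grids. Define

$$P_h(u)=\omega\|Wu\|_0,\qquad \Phi_h(u)=\omega\sum_e\phi(W_eu),\qquad \omega=\frac{2h^{d-1}}{\sum_{z\in S}|z_1|}.$$

The factor $\omega$ gives a coordinate hyperplane unit area. Grid functions are regarded as constant on pixels, and $\|\cdot\|$ is the $L^1$ norm. With $\Omega=\{u:0\le u\le1\}$, we compare

$$\min_{u\in\Omega}\ f(u)+\lambda P_h(u) \tag{1.2}$$

and

$$\min_{u\in\Omega}\ f(u)+\lambda\Phi_h(u). \tag{1.3}$$

In the *continuum* versions, $u\in BV(\mathbb T)$ has jump set $J_u$, and $P_h,\Phi_h$ are replaced by

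$$P(u)=\begin{cases}\mathcal H^{d-1}(J_u)&\text{if $u$ is piecewise constant},\\ +\infty&\text{otherwise},\end{cases}\qquad \Phi(u)=\frac{|Du|(\mathbb T\setminus J_u)}{\nu}+\int_{J_u}\phi(u^+-u^-)\,d\mathcal H^{d-1}.$$

Let $f$ be $L$-Lipschitz for $\|\cdot\|$, and let $\Lambda\ge\max\{1,L/\lambda\}$. In this paper, we prove that (1.2) and (1.3) have the same global minimizers and optimal value whenever

$$\nu\le c\,\Lambda^{-d},$$

with $c$ independent of $N$ and $f$ (Theorem 3.6). The theorem covers $d=2$ with $R\ge\sqrt2$, $d=3$ with large $R$, and the continuum for $d=2,3$. Section 4 shows that the exponent is optimal in the continuum, and that the theorem fails for $d=2$, $R=1$ and for $d\ge7$.

The obstacle to exactness is a region with a thin neck, across which the relaxed problem can place a cheap small jump. We magnify such a neck and obtain a minimal partition of $\mathbb R^d$ with a disconnected cell. In the plane we exclude this directly, and in space we use the soap film theory of J. E. Taylor [12] and G. David [13]. For $d\ge7$ such a partition exists by a theorem of K. A. Brakke [14], from which we build a counterexample. We also borrow randomly shifted thresholds from metric labeling [15] and the passage to a penalized minimizer from [16].

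**Notation.** $B_r(x)$ is an open ball, $B_r=B_r(0)$, and $\mathbb N=\{0,1,\dots\}$. The volume of $G$ is $|G|$, which equals $h^d\#G$ on a grid. The *weight* of a set of edges is $\omega$ times its cardinality. The constants $c,C>0$ may change from line to line and depend only on $d$ unless indicated otherwise.

## 2. Minimal partitions and their discretization

### 2.1. Minimal partitions

A *partition* is an $\mathbb N$-valued map $w$ whose cells $\{w=i\}$ have locally summable perimeters. Null sets are ignored. A function is piecewise constant if its level sets form a partition. The interface $J_w$ is the union of the reduced boundaries of the cells, and $\mathcal H^{d-1}$-almost every point of it lies on exactly two of them. We write $w_k\to w$ if $|\{w_k\ne w\}\cap B_r|\to0$ for all $r$. On $\mathbb T$, partitions with bounded interface area are compact up to relabeling, and the area is lower semicontinuous. See [17, Section 4.4] for these facts.

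For a norm $\sigma$, put

$$P_\sigma(w;U)=\int_{J_w\cap U}\sigma(n)\,d\mathcal H^{d-1},$$

where $n$ is the unit normal. We omit $\sigma$ when it is Euclidean. We first recall a standard infiltration lemma (compare [18]).

**Lemma 2.1.** Suppose that $P(w;\bar B)\le P(w';\bar B)+\alpha|\{w\neq w'\}|$ whenever $w'=w$ outside a ball $B$. Let $G$ be the complement of a union of $m$ cells. There is $c=c(d,m)>0$ such that $\alpha r\le1$ and $|G\cap B_{2r}(x)|\le cr^d$ imply $|G\cap B_r(x)|=0$.

*Proof.* Put $G_t=G\cap B_t(x)$ and $V(t)=|G_t|$. Merge $G_t$ into whichever of the $m$ cells shares the most boundary with it. For almost every $t$, the hypothesis gives
$$\operatorname{Per}(G_t)\le(m+1)V'(t)+m\alpha V(t).$$
For small $c$, the isoperimetric inequality absorbs the last term, so $V^{1-1/d}\le C_mV'$ on $(r,2r)$. If $V(r)>0$, integration gives $V(2r)\ge(r/(dC_m))^d$, which is false for small $c$. □

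**Definition 2.2.** A partition $w$ of $\mathbb R^d$ is *$\sigma$-minimal* if $P_\sigma(w;\bar B_r)\le P_\sigma(w';\bar B_r)$ whenever $w'=w$ outside $B_r$. The norm $\sigma$ is *admissible* in either of the following cases:

- $d=2$, $\sigma$ is invariant under a quarter turn, and its unit ball is not a square;
- $d=3$ and $\sigma$ is Euclidean.

The next result says that cells cannot be split for free. Its planar part uses a shortening argument familiar from Steiner trees [19].

**Proposition 2.3.** Let $\sigma$ be admissible and let $w$ be $\sigma$-minimal. Then $w$ has at most four cells. Every refinement $\tilde w$ of $w$ with $J_{\tilde w}=J_w$ has the same cells as $w$.

*Proof.* The refinement $\tilde w$ is also $\sigma$-minimal, since each of its competitors can be coarsened to a competitor for $w$. It suffices to show that $\tilde w$ has at most four cells and that they lie in different cells of $w$.

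*The case $d=2$.* By quarter-turn invariance, $P_\sigma$ is length measured in the norm $\sigma$. We first claim that $\sigma$-unit vectors $a,b$ at an angle less than $\pi/2$ satisfy

$$\min_{\sigma(z)\le1}\ \{\sigma(z)+\sigma(a-z)+\sigma(b-z)\}<2. \tag{2.1}$$

Otherwise $z=0$ is a minimizer, so there are $a^*\in\partial\sigma(a)$ and $b^*\in\partial\sigma(b)$ with $a^*+b^*\in\partial\sigma(0)$. Pairing with $a$ and $b$ gives $b^*\cdot a\le0$ and $a^*\cdot b\le0$. Orient the quarter turn $\perp$ so that $b=sa+ta^\perp$ with $s>0$ and $t\ge0$. Then $a=(sb-tb^\perp)/(s^2+t^2)$, and hence
$$1=b^*\cdot b\le t,\qquad 1=a^*\cdot a\le \frac{t}{s^2+t^2}.$$
These inequalities are incompatible, which proves (2.1).

Let $D_r=\{\sigma<r\}$ and $p(r)=P_\sigma(\tilde w;D_r)$. For almost every $r$, the trace of $\tilde w$ on $\partial D_r$ has a finite number $k(r)$ of jumps, and these are also jumps of the trace of $w$. The coarea formula gives $dp\ge k(r)\,dr$ as measures. A connected network in $\bar D_r$ through the jump points separates the arcs between them, and so defines a competitor. Joining the points to the origin gives $p(r)\le rk(r)$.

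Call $r$ *bad* if $k(r)\ge5$, or if $k(r)=4$ and two opposite arcs lie in one cell of $w$. We claim that there is $\gamma>0$, depending only on $\sigma$, such that

$$p(r)\le r\,(k(r)-\gamma)\qquad\text{for bad }r. \tag{2.2}$$

If $k(r)\ge5$, two points subtend an angle at most $2\pi/5$. We shorten their spokes by (2.1), and the saving is uniform by compactness. If $k(r)=4$, the same shortening is available unless the points are $\pm ra,\pm ra^\perp$. In this case we can also cut off the other two arcs by chords, which gives a competitor for $w$. For the exceptional configuration, the chords have total length $2r\sigma(a-a^\perp)<4r$, since equality would make the unit ball a square. The larger of the two savings is thus a positive continuous function on the compact set of cyclically ordered quadruples. This proves (2.2).

It follows that $p(r)/r$ is nondecreasing and that $d(p/r)\ge\gamma\,dr/r$ on the bad radii. Comparison with a constant in $D_r$ shows that $p(r)/r$ is bounded. Hence there are arbitrarily large radii, among those considered, that are not bad. For such an $r$, at most four cells of $\tilde w$ appear on $\partial D_r$, and they lie in different cells of $w$. No other cell meets $D_r$, because merging its part in $D_r$ into a neighbor would reduce the length. Letting $r\to\infty$ finishes this case.

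*The case $d=3$.* We use the following theorem of David [13, Theorem 1.9]. Let $K\subset\mathbb R^3$ be a nonempty closed set of locally finite area that equals the support of $\mathcal H^2|_K$. Suppose that $\mathcal H^2(K\setminus K')\le\mathcal H^2(K'\setminus K)$ for every closed $K'$ that agrees with $K$ outside a ball $B$ and separates all pairs of points outside $B\cup K$ that $K$ separates. Then $K$ is a plane, a union of three half-planes meeting at $120^\circ$, or the cone over the edges of a regular tetrahedron from its center.

Let $K$ be the support of $\mathcal H^2|_{J_{\tilde w}}$, which we may assume nonempty. If $P(\tilde w;B_{2r}(x))/r^2$ is small, the relative isoperimetric inequality shows that one cell fills nearly all of $B_{2r}(x)$. Lemma 2.1 with $m=1$ then gives $x\notin K$. Thus $J_{\tilde w}$ has positive lower density at every point of $K$, and so $\mathcal H^2(K\triangle J_{\tilde w})=0$. Also, $\tilde w$ is constant on each component of $\mathbb R^3\setminus K$.

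Take $K'$ as above, which we may assume has locally finite area. A component of $\mathbb R^3\setminus K'$ that leaves $B$ inherits a unique label from $\tilde w$ outside $B$. Labeling the other components arbitrarily gives a competitor with interface in $K'$. Therefore David's theorem applies to $K$. In each of its three cases there are at most four cells, and any two share a face of positive area. Since $J_{\tilde w}=J_w$, they lie in different cells of $w$. □

### 2.2. From grids to the continuum

In this subsection we work on $h\mathbb Z^d$. An edge is *cut* by $w$ if its endpoints have different labels. Let $P_h(w;U)$ be the weight of the cut edges with an endpoint in $U$. For finite $G$, put

$$\operatorname{Per}_h(G)=P_h(1_G;\mathbb R^d)=\frac{\sum_{z\in S}|G\triangle(G+hz)|}{h\sum_{z\in S}|z_1|}. \tag{2.3}$$

The associated norm is $\sigma_R(n)=\sum_{S}|z\cdot n|/\sum_S|z_1|$, which tends to the Euclidean norm as $R\to\infty$. For $d=2$ and $R\ge\sqrt2$, its unit ball has at least eight vertices, so it is admissible.

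The following two lemmas are of a standard type (compare [20]). We include proofs because we need uniformity in $R$.

**Lemma 2.4.** For finite $G\subset h\mathbb Z^d$ and $\xi\in\mathbb R^d$:

(i) $|G\triangle(G+\xi)|\le C(|\xi|+hR)\operatorname{Per}_h(G)$;

(ii) $|G|\le C(|G|^{1/d}+hR)\operatorname{Per}_h(G)$;

(iii) if $q_G(t)$ is the weight of the edges that meet $G$ and join $B_t$ to its complement, then $\int_0^\infty q_G(t)\,dt\le C|G|$.

*Proof.* The function $\tau(z)=|G\triangle(G+hz)|$ is subadditive, and (2.3) gives $\sum_S\tau\le hR\,\#S\operatorname{Per}_h(G)$. For a lattice vector $z$ with $|z|\le R/2$, average $\tau(z)\le\tau(y)+\tau(z-y)$ over the lattice vectors $|y|\le R/2$. This gives $\tau(z)\le ChR\operatorname{Per}_h(G)$. If $R<2$, the same bound for unit vectors is immediate.

Every lattice vector $z$ is a sum of at most $C(1+|z|/R)$ such vectors. At other points, $\tau$ is a convex combination of its values at neighboring lattice points. This proves (i).

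Averaging (i) over $\xi$ in a centered cube of volume $2|G|$ gives (ii), since the mean of $|G\cap(G+\xi)|$ is at most $|G|/2$. For (iii), each edge is counted for a set of $t$ of measure at most its length, and $\omega h\sum_S|z|\le2dh^d$. □

**Lemma 2.5.** Let $h=h_k$ and $R=R_k$ satisfy $hR\to0$ and $\sigma_R\to\sigma$.

(i) If $\sup_kP_h(w_k;B_r)<\infty$ for every $r$, then, after relabeling, a subsequence of $w_k$ converges to a partition.

(ii) If $w_k\to w$, then $P_\sigma(w;U)\le\liminf P_h(w_k;U)$ for every open $U$.

(iii) For every partition $w$ and $0<r<r'$, there are grid functions $w_k$ converging to $w$ in $B_{r'}$ with $\limsup P_h(w_k;B_r)\le P_\sigma(w;\bar B_r)$.

Statements (i) and (ii) also hold on $\mathbb T$.

*Proof.* Order the cells $E_i^k$ of $w_k$ by decreasing Gaussian measure. For $r\ge1$,
$$\sum_i\operatorname{Per}_h(E_i^k\cap B_r)\le2P_h(w_k;B_r)+\operatorname{Per}_h(B_r)\le C_r.$$
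By Lemma 2.4(i) and the Kolmogorov–Riesz criterion, every cell converges along a diagonal subsequence. The cells with $i>j$ each have volume at most $C_r/j$ in $B_r$. By Lemma 2.4(ii), their total volume there is at most $C_r(j^{-1/d}+hR)$. Hence the limit cells exhaust space, and (i) follows once (ii) is proved.

For (ii), convolve $1_{E_i^k}$ with a fixed mollifier. By Jensen's inequality this does not increase the difference quotients in (2.3), if we restrict them to a smaller open set $U'\Subset U$. The mollified functions converge in $C^2_{\rm loc}$ to a function $\chi$, so the corresponding sums converge to $\int_{U'}\sigma(\nabla\chi)$. Remove the mollifier by lower semicontinuity, let $U'\uparrow U$, and sum over $i$.

For (iii), sample $w^s(x)=w(x+hs)$ with $s$ uniform in $[0,1)^d$. If $U^+$ is the $|\xi|$-neighborhood of $U$, slicing gives

$$|\{x\in U:w(x+\xi)\ne w(x)\}|\le\int_{J_w\cap U^+}|\xi\cdot n|\,d\mathcal H^{d-1}. \tag{2.4}$$

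Thus $\mathbb E\,P_h(w^s;B_r)\le P_\sigma(w;\bar B_r)+o(1)$. Also $\mathbb E\,|\{w^s\ne w\}\cap B_{r'}|\to0$. Let $M_k\to\infty$ slowly, and choose $s$ for which $P_h(w^s;B_r)+M_k|\{w^s\ne w\}\cap B_{r'}|$ is at most its mean. □

## 3. An exact continuous relaxation for problem (1.2)

We use the following assumptions.

**Assumption 3.1.** For all $u,v\in\Omega$, $|f(u)-f(v)|\le\lambda\Lambda\|u-v\|$, where $\Lambda\ge1$.

**Assumption 3.2.** Either $d=2$ and $R\ge\sqrt2$, or $d=3$ and $R\ge R_0$, where $R_0$ is the absolute constant fixed in Proposition 3.4.

The loss need not be convex. Both losses in [1], namely $\frac1m\|Au-b\|_1$ and its censored version, satisfy Assumption 3.1 when $\lambda\Lambda\ge\frac{N^d}{m}\max_j\sum_i|A_{ij}|$. For denoising or a normalized blur, the right-hand side equals $1$ at every resolution.

**Definition 3.3.** The relaxation is *exact at level $\Lambda$* if (1.2) and (1.3) have the same global minimizers and optimal value for every $f$ satisfying Assumption 3.1.

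### 3.1. A rounding inequality

We split an image into a coarse label $w:X\to\mathbb N$ and a fine part $g:X\to[0,1]$, and define

$$\Psi(w,g)=P_h(w)+\frac\omega2\sum_{e\text{ not cut by }w}|W_eg|.$$

A cut edge costs $\omega$, while an uncut edge costs at most $\omega/2$. The main step is to show that a weak force cannot make $g$ vary inside a region.

**Proposition 3.4.** There are $\varepsilon_0>0$ and $R_0$ with the following property. Let Assumption 3.2 hold, and let
$$\alpha\ge1,\qquad 0<\beta\le\varepsilon_0^d\alpha^{1-d},\qquad hR^2\le\varepsilon_0^2/\alpha.$$
Suppose that

$$\Psi(w,g)\le\Psi(w',g')+\alpha|\{w\ne w'\}|+\beta\|g-g'\|\qquad\text{for all }(w',g'). \tag{3.1}$$

Then $W_eg=0$ on every edge not cut by $w$.

*Proof.* Suppose there are counterexamples $(w_k,g_k)$ with $\varepsilon_0$ replaced by $\varepsilon=\varepsilon_k\to0$, and with $R_k\to\infty$ if $d=3$. Along a subsequence, either the stencil is fixed or $R_k\to\infty$. In both cases $\sigma_{R_k}$ tends to an admissible norm $\sigma$.

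Dilate space by $\alpha/\varepsilon$, and keep the same symbols for the rescaled quantities. The torus now has side at least $1/\varepsilon$, and (3.1) holds with

$$\alpha=\varepsilon,\qquad \beta\le\beta|X|\le\varepsilon,\qquad hR^2\le\varepsilon.$$

After a translation, there is an uncut edge $\{0,y_k\}$ with $g_k(0)>g_k(y_k)$. Choose $\theta_k$ strictly between these values and outside the range of $g_k$, and put $F_k=\{g_k>\theta_k\}$.

*Step 1: two comparisons.* Taking $g'=0$ in (3.1) gives

$$P_h(w_k)\le P_h(w')+\varepsilon|\{w_k\ne w'\}|+\varepsilon. \tag{3.2}$$

For $F\subset X$, let $p(F)$ be the weight of the edges not cut by $w_k$ that have exactly one endpoint in $F$. For small $s>0$, the function $g'=g_k+s(1_F-1_{F_k})$ takes values in $[0,1]$ and satisfies
$$|W_eg'|\le|W_eg_k|-s|W_e1_{F_k}|+s|W_e1_F|.$$
Hence (3.1) gives

$$p(F_k)\le p(F)+2\beta|F\triangle F_k|. \tag{3.3}$$

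In particular, $F=\emptyset$ gives $p(F_k)\le2\varepsilon$.

*Step 2: the limit.* Taking $w'$ constant in $B_r$ in (3.2) bounds $P_h(w_k;B_r)$. Together with $p(F_k)\le 2\varepsilon$, this bounds the local perimeter of $F_k$. By Lemma 2.5, we may assume that $w_k\to w$ and $F_k\to F$. Let $\tilde w=(w,1_F)$ be the common refinement.

Let $w'=w$ outside $B_r$, and fix $\delta>0$. Choose $w_k'\to w'$ by Lemma 2.5(iii), with radii $r+2\delta$ and $r+3\delta$. The set $D_k=\{w_k'\ne w_k\}\cap(B_{r+3\delta}\setminus B_r)$ has volume tending to zero. By Lemma 2.4(iii), there is $t\in(r+\delta,r+2\delta)$, depending on $k$, with $q_{D_k}(t)\to0$.

Apply (3.2) to the labeling that equals $w_k'$ in $B_t$ and $w_k$ outside. Since $p(F_k)\to0$, we get
$$P_h((w_k,1_{F_k});B_t)\le P_h(w_k';B_t)+o(1).$$
Letting $k\to\infty$ and then $\delta\to0$ yields
$$P_\sigma(w;\bar B_r)\le P_\sigma(\tilde w;\bar B_r)\le P_\sigma(w';\bar B_r).$$
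So $w$ is $\sigma$-minimal, and the choice $w'=w$ gives $J_{\tilde w}=J_w$. By Proposition 2.3, $w$ uses a set $I$ of at most four labels, and each of its cells lies in $F$ or in the complement of $F$.

*Step 3: small sets are empty.* For $G=G_k\subset X$, write $G_t=G\cap B_t$, and let $q(t)$ be the weight of the edges from $G_t$ to $G\setminus B_t$. Fix $r>0$. We claim that if $|G_{r+1}|\to0$ and

$$\operatorname{Per}_h(G_t)\le C\,(q(t)+|G_t|)\qquad(r\le t\le r+1), \tag{3.4}$$

then $G_r=\emptyset$ for large $k$.

Put $V(t)=|G_t|$, and let $r\le t-s<t\le r+1$. By Lemma 2.4(iii), some $t'\in(t-s,t)$ has $q(t')\le CV(t)/s$. Lemma 2.4(ii) and (3.4) give
$$V(t-s)\le V(t')\le C_1\big(V(t)^{1/d}+hR\big)V(t)/s.$$
Thus a step of length $s=2C_1(V(t)^{1/d}+hR)$ at least halves $V$. Starting from $r+1$, after $O(\log(1/h))$ steps we have $V<h^d$, and hence $V=0$. The total length of the steps is at most
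$$C\big(V(r+1)^{1/d}+hR\log(1/h)\big).$$
This tends to zero because $hR\le\sqrt{\varepsilon h}$, so all the steps stay in $[r,r+1]$. The claim follows.

*Step 4: removing the other labels.* Take $G=\{w_k\notin I\}$ and $r=3$. Some label $i\in I$ is joined to $G_t$ by edges of weight at least $(\operatorname{Per}_h(G_t)-q(t))/4$. Give $G_t$ this label and keep $g_k$. These edges lose at least half their cost, and only the edges counted by $q(t)$ can become more expensive. By (3.1),
$$\tfrac18\big(\operatorname{Per}_h(G_t)-q(t)\big)\le q(t)+\varepsilon|G_t|.$$
By Step 3, $w_k$ uses only labels from $I$ in $B_3$ for large $k$.

*Step 5: removing one side of the edge.* Passing to a subsequence, $w_k(0)=w_k(y_k)=i$ for a fixed $i\in I$. Put $Z=\{w_k=i\}$. By Step 2, one of the sets $Z\cap F_k$ and $Z\setminus F_k$ has volume tending to zero in $B_2$. Call it $G$. It contains $0$ or $y_k$.

For $1\le t\le2$, write $\operatorname{Per}_h(G_t)=q(t)+a+b$. Here $a$ is the weight of the edges from $G_t$ to $Z\setminus G$, and $b$ is the weight of those from $G_t$ to $X\setminus Z$. Applying (3.3) with $F=F_k\triangle G_t$ gives
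$$a\le q(t)+2\varepsilon|G_t|.$$
The edges counted by $b$ end at no more than three labels. If $b>0$, relabeling $G_t$ with the most frequent one gives, as in Step 4,
$$b/6\le a+q(t)+\varepsilon|G_t|.$$
Hence (3.4) holds with $r=1$, and $G\cap B_1=\emptyset$ for large $k$. This contradicts $0,y_k\in B_1$. □

The next lemma rounds an arbitrary image to a piecewise constant one, with the rounding error paid for by the saving in penalty.

**Lemma 3.5.** (i) Under Assumption 3.2, there is $c_R>0$ such that, for every $N>2R$, $\Lambda\ge1$, $\nu\le c_R\Lambda^{-d}$ and $u\in\Omega$, some $v\in\Omega$ satisfies

$$P_h(v)+2\Lambda\|u-v\|\le\Phi_h(u). \tag{3.5}$$

(ii) For $d\in\{2,3\}$, there is $c_0>0$ such that the same holds in the continuum for $\nu\le c_0\Lambda^{-d}$.

*Proof.* (i) On any grid, (3.5) holds if $\nu\le\omega/(2\Lambda)$. To see this, consider the graph formed by the edges with $|W_eu|<\nu$. On each of its components, let $v$ be one of the values taken there by $u$. Then
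$$P_h(v)\le\omega\,\#\{e:|W_eu|\ge\nu\},\qquad \|u-v\|\le\sum_{|W_eu|<\nu}|W_eu|,$$
which gives (3.5). If $N<2\Lambda R^2/\varepsilon_0^2$, then $\omega/(2\Lambda)\ge c_R\Lambda^{-d}$ for a suitable $c_R$, so this case is settled.

Now let $N\ge2\Lambda R^2/\varepsilon_0^2$. We prove (3.5) for $\nu\le c_0\Lambda^{-d}$, where $c_0=\varepsilon_0^d/2^{d+1}$ does not depend on $R$. For $s$ uniform in $[0,1)$, let $w_0$ and $g_0$ be the integer and fractional parts of $u/(2\nu)+s$.

Consider an edge, and put $t=|W_eu|/(2\nu)$. If $t\ge1/2$, its cost in $\Psi(w_0,g_0)$ is at most $\omega=\omega\phi(W_eu)$. If $t<1/2$, it is cut with probability $t$, and otherwise $|W_eg_0|=t$. Its mean cost is then at most $3\omega t/2\le\omega\phi(W_eu)$. So we can fix $s$ with $\Psi(w_0,g_0)\le\Phi_h(u)$.

Put $\alpha=2\Lambda$ and $\beta=4\Lambda\nu$, and let $(w,g)$ minimize
$$\Psi(w,g)+\alpha|\{w\ne w_0\}|+\beta\|g-g_0\|.$$
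A minimizer exists because $w$ enters only through its cut edges and the set $\{w\ne w_0\}$. It satisfies (3.1) by the triangle inequality, so Proposition 3.4 applies.

Let $v$ be $2\nu(w+g-s)$ truncated to $[0,1]$. Then $v$ is constant across each uncut edge, and
$$|u-v|\le1_{\{w\ne w_0\}}+2\nu|g-g_0|.$$
Therefore
$$P_h(v)+2\Lambda\|u-v\|\le\Psi(w,g)+\alpha|\{w\ne w_0\}|+\beta\|g-g_0\|\le\Psi(w_0,g_0)\le\Phi_h(u).$$

(ii) Let $u\in BV(\mathbb T)$ with $0\le u\le1$, and put $w_t=\lfloor u/\nu+t\rfloor$ for $t$ uniform in $[0,1)$. The probability that $w_t(x)\ne w_t(y)$ is $\phi(u(x)-u(y))$. Using this identity for the traces on $J_u$, and the coarea formula off $J_u$, we get $\mathbb E\,P(w_t)\le\Phi(u)$.

Take $R_k\to\infty$ and $N_k\ge R_k^3$. Apply (2.4) to $w_t$ and average over $t$. This shows that the random samples $u^s(x)=u(x+hs)$ satisfy
$$\mathbb E\,\Phi_h(u^s)\le\Big(\max_{|n|=1}\sigma_{R_k}(n)\Big)\Phi(u).$$
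Also $\mathbb E\|u^s-u\|\to0$. As in Lemma 2.5(iii), we obtain grid functions $u_k\to u$ in $L^1$ with $\limsup\Phi_h(u_k)\le\Phi(u)$.

For large $k$, the second case of (i) provides $v_k$ satisfying (3.5) for $u_k$. By Lemma 2.5, the level sets of $v_k$ converge along a subsequence, and by a diagonal argument so do their values. Thus $v_k\to v$ in $L^1$, where $v$ is piecewise constant and $P(v)\le\liminf P_h(v_k)$. Passing to the limit in (3.5) proves (ii). □

### 3.2. The relationship between problems (1.2) and (1.3)

We now prove the main result. In its statement and proof, $P$ and $\Phi$ also stand for $P_h$ and $\Phi_h$.

**Theorem 3.6.** Let Assumption 3.1 hold, and consider either of the following settings:

- a grid satisfying Assumption 3.2, with any $N>2R$ and $\nu\le c_R\Lambda^{-d}$;
- the continuum, with $d\in\{2,3\}$ and $\nu\le c_0\Lambda^{-d}$.

Then the following statements hold.

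(i) Problems (1.2) and (1.3) have the same nonempty set of global minimizers and the same optimal value.

(ii) Every global minimizer is piecewise constant, and its nonzero jumps have height at least $\nu$ (almost everywhere on the jump set, in the continuum).

(iii) Suppose that $u$ minimizes (1.3) over $\{v\in\Omega:\|v-u\|\le r\}$ for some $r\ge\Phi(u)/(2\Lambda)$. Then $u$ has the property in (ii) and minimizes (1.2) over the same set.

*Proof.* Problem (1.2) has a solution by compactness and lower semicontinuity. Given $u$, take $v$ from Lemma 3.5. Since $\Phi\le P$,

$$f(v)+\lambda\Phi(v)\le f(v)+\lambda P(v)\le f(u)+\lambda\Phi(u)-\lambda\Lambda\|u-v\|. \tag{3.6}$$

Hence the optimal values agree, and every minimizer of (1.2) minimizes (1.3). If $u$ minimizes (1.3), then (3.6) forces $v=u$ and $P(u)=\Phi(u)$. This equality shows that $u$ minimizes (1.2), and it is equivalent to the property in (ii).

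In (iii), inequality (3.5) gives $\|u-v\|\le r$, so again $v=u$ and $P(u)=\Phi(u)$. The conclusion follows from $\Phi\le P$. □

On a grid, the same proof applies to any scalar penalty between $\phi(t)$ and $1_{\{t\ne0\}}$. This includes SCAD and MCP when they are scaled to reach the value $1$ at $|t|=\nu$.

## 4. Examples

This section shows the limits of Theorem 3.6. All three examples use the convex loss $f(u)=\lambda\Lambda\|u-y\|$ for a suitable image $y$. In each case we show that the optimal values differ. The first part of the next lemma then shows that the minimizers differ too, for a multiple of the loss.

**Lemma 4.1.** (i) If (1.2) and (1.3) have different optimal values for $f$, then they have no common minimizer for some loss $tf$ with $0<t<1$.

(ii) Let $y$ be piecewise constant on $\mathbb T$ with finitely many level sets, each open and connected. Suppose that $v_k\to y$ in $L^1$, $0\le v_k\le1$ and $\limsup P(v_k)\le P(y)$. Then, along a subsequence, each level set of $y$ is the limit of a single level set of $v_k$.

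*Proof.* (i) As functions of $t\in[0,1]$, both optimal values are concave and Lipschitz, and both vanish at $0$. A common minimizer $u_t$ gives the common supergradient $f(u_t)$ at $t$. If one existed for every $t\in(0,1)$, the two functions would coincide.

(ii) Along a subsequence, the level sets of $v_k$ converge to a partition that refines that of $y$ and has interface area at most $P(y)$. It therefore has no interface inside a level set of $y$. By connectedness, it is the partition of $y$. □

**Example 4.2.** (The exponent is optimal.) *In the continuum, for large $\Lambda$, exactness at level $\Lambda$ implies $\nu\le C\Lambda^{-d}$.*

Let $A$ consist of two balls of radius $1/8$ centered at $\pm e_1/4$, joined by a tube of small radius $\rho$, with the corners rounded symmetrically at radius $\rho$. Its outer normal extends to a Lipschitz field $\xi$ with $|\xi|\le1$ and $|\operatorname{div}\xi|\le C_0/\rho$. Take $\rho=8C_0/\Lambda$. The divergence theorem gives
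$$\operatorname{Per}(E)\ge\operatorname{Per}(A)-\tfrac\Lambda8|E\triangle A|\qquad\text{for all }E.$$

For $0<\delta<1/4$, let $y$ equal $1$ outside $A$, $0$ on the half of $A$ with $x_1<0$, and $\delta$ on the other half. Let $v$ minimize (1.2). If the relaxation is exact, then
$$P(v)+\Lambda\|v-y\|\le\Phi(y)\le\operatorname{Per}(A)+C\rho^{d-1}\delta/\nu.$$
Put $E=\{v<1/2\}$. We have $\operatorname{Per}(E)\le P(v)$, and $|v-y|\ge1/4$ on $E\triangle A$. Hence
$$\frac\Lambda8|E\triangle A|+\Lambda\int_{\mathbb T\setminus(E\triangle A)}|v-y|\,dx\le C\rho^{d-1}\delta/\nu.$$

Let $\delta\to0$. Then $v\to1_{\mathbb T\setminus A}$, and Lemma 4.1(ii) applies. Along a subsequence, $v$ is constant on all but $o(1)$ of the volume of $A$, so the integral is at least $\delta(|A|/2-o(1))$. It follows that $\nu\le C\rho^{d-1}/\Lambda\le C\Lambda^{-d}$. □

**Example 4.3.** (The four-neighbor grid.) *Let $d=2$, $R=1$ and $\Lambda=48$, and let $N\ge8$ be even. For a suitable $y$, problem (1.2) has a global minimizer with a jump of height $1/N$. Hence exactness fails for every $\nu>1/N$.*

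Here $\omega=h$. For $0\le i,j<N$, define
$$y_{ij}=\begin{cases}0&\text{if } i\le N/2,\ j<N/2,\\ h&\text{if } i\ge N/2,\ j\ge N/2,\\ 1&\text{otherwise}.\end{cases}$$
Every row (fixed $j$) and every column has two jumps, so $P_h(y)=4$. The jumps in the column $i=N/2$ have height $h$.

For any $v$, assign to each of the $2N$ lines the cost
$$h\cdot\#\{\text{jumps of $v$ on the line}\}+24h^2\sum_{\text{line}}|v-y|.$$
These costs sum to $P_h(v)+\Lambda\|v-y\|$. A line on which $v$ is not constant costs at least $2h$. If $v$ is constant on a line other than the column $i=N/2$, then $\sum|v-y|\ge N/8$ there, and the line costs at least $3h$. So the total is at least $4$, unless $v$ equals a constant $a$ on that column.

In that case, at least $N/2$ rows have a low value $b\in\{0,h\}$ with $|a-b|\ge h/2$. We show that each of them costs at least $2h+4h^2$. This is clear unless $v$ has exactly two jumps on the row, and so takes two values $a,a'$. There are then three cases:

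- If $|a-b|\ge1/4$, the pixel $i=N/2$ has error at least $1/4$.
- If both $a$ and $a'$ are within $1/4$ of $b$, any pixel with $y=1$ has error at least $1/4$.
- Otherwise, each of the at least $N/2$ low pixels has error at least $h/2$.

In every case $\sum|v-y|\ge1/4$, which gives the stated cost. These rows together supply the missing $2h$. Hence $y$ minimizes (1.2), while $\Phi_h(y)<P_h(y)$ if $\nu>h$. □

**Example 4.4.** (High dimensions.) *For $d\ge7$ there is $\Lambda=\Lambda(d)$ such that, as $y$ varies, global minimizers of the continuum problem (1.2) have arbitrarily small jumps on sets of positive area. Hence no $\nu>0$ gives exactness at level $\Lambda$.*

We use paired calibrations [14, 21]. We work on a torus of side $10$, which only rescales $\Lambda$.

*Step 1: a reference partition.* Use the labels $-d,\dots,d$. Put $a_{\pm i}(x)=\pm x_i$ for $1\le i\le d$, and $a_0(x)=(|x|^2-1)/2$. On $[-5,5]^d$, let $w^0(x)$ be the index at which $a(x)=\max_ja_j(x)$ is attained. The cells with $j\ne0$ are convex and lie in $B_3$, and cell $0$ is their connected exterior. The closures of opposite cells $j$ and $-j$ meet only at the origin.

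Let $Y(x)=(x,a_0(x))\in\mathbb R^{d+1}$, $e_{-i}=-e_i$ and $e_0=e_{d+1}$, so that $a_j=e_j\cdot Y$. The map $Y/|Y|$ is the inverse stereographic projection, which is conformal with factor $1/|Y|$. So at each $x$, the linear map $Qp=|Y|\,\nabla(p\cdot Y/|Y|)$ from $\mathbb R^{d+1}$ to $\mathbb R^d$ has norm $1$.

Put $\zeta_j=Qe_j/\sqrt2$. Then $|\zeta_j-\zeta_k|\le1$ unless $j=-k$. On the interface between cells $j$ and $k$,
$$\zeta_j-\zeta_k=\nabla(a_j-a_k)/\sqrt2,$$
which is the unit normal $n_{jk}$ pointing into cell $j$.

Away from the origin, also put $\zeta_0'=\zeta_0$ and $\zeta_j'=(a_j/a)\zeta_j$ for $j\ne0$. These fields have the same differences on the interfaces. They satisfy $\zeta'_{-j}=\zeta'_j$, and $|\zeta'_j-\zeta'_k|\le1$ for all $j,k$.

*Step 2: fields near the origin.* This step is an explicit form of Brakke's theorem [14] that the hypercube cone remains minimizing for $d\ge7$ when opposite cells need not be separated. Let $M=\|x\|_\infty$, $t_j=a_j/M$ and $\kappa=\pi/(2(d-1))$. For $j\ne0$, define
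$$\eta_j=\frac1{\sqrt2}\Big(\sin\frac{\pi t_j}2\;e_j-\kappa\cos\frac{\pi t_j}2\;\frac xM\Big),$$
and put $\eta_0=\eta_1$. These fields are bounded and locally Lipschitz away from the origin. They satisfy $\eta_{-j}=\eta_j$, and $\eta_j-\eta_k=n_{jk}$ on interfaces with $j,k\ne0$.

They are also divergence free. Where $M=|a_j|$, the field $\eta_j$ is locally constant, and elsewhere
$$\sqrt2\,\operatorname{div}\eta_j=\Big(\frac\pi2-\kappa(d-1)\Big)\frac{\cos(\pi t_j/2)}{M}=0.$$

We check that $|\eta_j-\eta_k|\le1$. We may assume that $j,k\ne0$, $|j|\ne|k|$ and $0\le t:=t_j\le t_k$. Write $\mathsf s=\sin(\pi t/2)$ and $\mathsf c=\cos(\pi t/2)$. Expanding the square and using $|x/M|^2\le d-1+t^2$ gives
$$2|\eta_j-\eta_k|^2\le1+\mathsf s^2+2\kappa\mathsf c(1-t\mathsf s)+\kappa^2\mathsf c^2(d-1+t^2).$$
The function $\tan(\pi t/4)/t$ is convex on $[0,1]$, so $t-\tan(\pi t/4)\ge(1-\pi/4)t(1-t)$. We also have $\mathsf s\ge t$, $\mathsf c\le\pi(1-t)/2$ and $\kappa\le\pi/12$. Since $1-\pi/4>\pi^2/48$,
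$$t\mathsf s-(1-\mathsf c)=\mathsf s\Big(t-\tan\frac{\pi t}4\Big)\ge\frac{\pi^2}{48}t^2(1-t)\ge\frac{\kappa\mathsf ct^2}2.$$
Consequently, because $\pi+\pi^2/4<6$,
$$2|\eta_j-\eta_k|^2\le1+\mathsf s^2+\frac{\pi+\pi^2/4}{d-1}\,\mathsf c^2\le2.$$

*Step 3: two lower bounds.* Choose smooth cutoffs $0\le\chi\le\chi_1\le1$. Let $\chi=1$ on a small ball $B_\rho$, with support away from cell $0$, and let $\chi_1=1$ on $B_3$, with support in $B_4$. Define
$$\xi_j=\chi\eta_j+(\chi_1-\chi)\zeta_j',\qquad \hat\xi_j=\chi p_j+(\chi_1-\chi)\zeta_j,$$
where $p_0=0$ and $p_j=e_j/\sqrt2$ for $j\ne0$. Both families have bounded divergence.

For a partition $w$ with labels $-d,\dots,d$, interfaces $J_{jk}$ and normals $n_{jk}$, the divergence theorem gives

$$-\sum_j\int_{\{w=j\}}\operatorname{div}\xi_j\,dx=\sum_{j<k}\int_{J_{jk}}(\xi_j-\xi_k)\cdot n_{jk}\,d\mathcal H^{d-1}. \tag{4.1}$$

The right-hand side is at most $P(w)$, with equality for $w^0$. Since $\xi_{-j}=\xi_j$,

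$$P(w)\ge P(w^0)-C_2\,\big|\{|w|\ne|w^0|\}\big|. \tag{4.2}$$

Let $T_\varepsilon$ keep $x_1$ and replace each other coordinate by $\operatorname{sign}(x_i)(|x_i|-\varepsilon)_+$. Put $w^\varepsilon=w^0\circ T_\varepsilon$. Its cells $1$ and $-1$ share the face $\{0\}\times[-\varepsilon,\varepsilon]^{d-1}$. Its other interfaces have normals $n_{jk}\circ T_\varepsilon$, because the $i$th component of $n_{jk}$ vanishes at nonzero points with $x_i=0$.

Use (4.1) with the fields $\hat\xi_j\circ T_\varepsilon$. For $w=w^\varepsilon$, its value is $P(w^\varepsilon)+(\sqrt2-1)(2\varepsilon)^{d-1}$. Dominated convergence on the left-hand side therefore shows that $P(w^\varepsilon)\to P(w^0)$. These fields are uniformly Lipschitz and constant on $B_\rho$. After enlarging $C_2$, every partition $w$ with no interface between opposite labels thus satisfies

$$P(w)>P(w^\varepsilon)-C_2\,|\{w\ne w^\varepsilon\}\setminus B_\rho|. \tag{4.3}$$

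*Step 4: small jumps.* Put $\mu=1/(4(d+1))$ and $\Lambda=2C_2/\mu$, and fix any $0<\delta\le\mu/2$. Assign the values
$$b_0=0,\qquad b_i=\frac{i}{d+1},\qquad b_{-i}=b_i+\delta\quad(1\le i\le d).$$
Let $y^\varepsilon=b_{w^\varepsilon}$, and let $v_\varepsilon$ minimize (1.2) for this image. Then

$$P(v_\varepsilon)+\Lambda\|v_\varepsilon-y^\varepsilon\|\le P(w^\varepsilon). \tag{4.4}$$

Rounding $v_\varepsilon$ to the nearest of $b_0,\dots,b_d$ and applying (4.2) gives
$$P(v_\varepsilon)\ge P(w^0)-\tfrac\Lambda2\|v_\varepsilon-y^0\|.$$
Hence $v_\varepsilon\to y^0$ and $P(v_\varepsilon)\to P(y^0)$ as $\varepsilon\to0$. By Lemma 4.1(ii), along a subsequence, $2d+1$ level sets of $v_\varepsilon$ converge to the cells of $w^0$, and their values converge to the $b_j$.

The level sets of $v_\varepsilon$ satisfy the hypothesis of Lemma 2.1 with $\alpha=\Lambda$. Apply that lemma on a finite cover by small balls. For small $\varepsilon$, it shows that there are no other level sets, so they define a partition $w$ with labels $-d,\dots,d$. It also shows that each cell of $w$ lies in any prescribed neighborhood of its limit.

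Outside $B_\rho$, the labels $w$ and $w^\varepsilon$ are therefore never opposite. Hence $|v_\varepsilon-y^\varepsilon|\ge\mu$ on $\{w\ne w^\varepsilon\}\setminus B_\rho$. If $w$ had no interface between opposite labels, (4.3) would contradict (4.4).

So $v_\varepsilon$ has a jump of height $\delta+o(1)$ on a set of positive area. Choosing $\delta<\nu/2$ gives $\Phi(v_\varepsilon)<P(v_\varepsilon)$, and the optimal values differ. □

Examples 4.3 and 4.4 produce small jumps in minimizers of the original problem. They therefore apply equally to any jump penalty $0\le\psi\le1$ that is continuous at $0$ with $\psi(0)=0$. Table 1 collects the results.

**Table 1.** Exactness of (1.3) for (1.2) at a large level $\Lambda$.

| Setting | Exact if | Not exact if |
|---|---|---|
| continuum, $d=2,3$ | $\nu\le c_0\Lambda^{-d}$ | $\nu>C\Lambda^{-d}$ |
| grids under Assumption 3.2, every $N$ | $\nu\le c_R\Lambda^{-d}$ | not studied |
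| four-neighbor grid, even $N\ge8$ | $\nu\le1/(2\Lambda N)$ | $\nu>1/N$ |
| continuum, $d\ge7$ | never | $\nu>0$ |

## 5. Conclusions

We have shown that the capped-$\ell_1$ relaxation of the gradient $\ell_0$ problem is exact with a parameter independent of the resolution in two and three dimensions. Exactness survives in the continuum, where the threshold has order $(\lambda/L)^d$. It depends on the geometry of minimal partitions, and it fails on the four-neighbor grid and in dimensions seven and above.

The constants $c_0$, $c_R$ and $R_0$ come from a compactness argument and are not explicit. The results concern global minimizers and the local minimizers in Theorem 3.6(iii), and do not cover arbitrary lifted stationary points. The dimensions $4$, $5$ and $6$ remain open. The positive proof extends to any of them in which Proposition 2.3 holds for the Euclidean norm.
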